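# Equilibrium Existence and the Limits of Coordination in Recommendation Ecosystems

Claude

*Autonomous unpublished manuscript*

## Abstract

Content providers choose their topics according to how a recommendation system divides attention. If the system always recommends the best content, a pure Nash equilibrium (PNE) is known to exist and to be efficiently computable. Real systems also show runners-up, explore, and sample by score. We determine which such rules preserve equilibrium. Call a rule *serial* if a provider's exposure depends on her better rivals only through their number. We prove that serial rules always admit a PNE, for arbitrary conversion rates. Under mild regularity, no other rule can be added: using a non-serial rule on a single topic of an $\varepsilon$-greedy platform can destroy all pure equilibria. The guaranteed equilibria may nevertheless be out of reach. Under top-$K$ recommendation with any exploration rate $\varepsilon\in(0,1)$, there are profiles from which no better-response dynamic converges, and for $K\ge2$ computing a PNE is PPAD-complete.

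## 1 Introduction

A recommendation system (RS) divides the attention of its consumers, and content providers decide what to produce with that division in mind. A blogger who is crowded out of one topic moves to another, where she takes readers from someone else. Whether this process has a resting point depends on the recommendation function.

Ben-Porat, Rosenberg and Tennenholtz [2] studied this ecosystem for the RS that sends all readers of a topic to its best author. Under a condition tying quality to conversion, they showed that better-response dynamics always converge to a PNE, perhaps slowly, and that the RS can compute a PNE efficiently. They concluded that an RS should coordinate its providers, and asked what randomized recommendation could achieve when their condition fails.

Randomization is common in practice. Systems spread attention over several items, reserve traffic for exploration, or sample from a softmax distribution. A worse author can then take exposure from a better one, which never happens in [2]. In this paper, we ask which recommendation functions still guarantee an equilibrium, and whether the providers or a coordinator can find it.

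**Our contribution** The first question is settled by one property. A rule is *serial* if an author's exposure may depend on how many rivals are better than she is, but not on how much better they are. Rank-based rules, $\varepsilon$-greedy exploration and the Shapley mediator are serial, as are their mixtures. Softmax and proportional sampling are not.

We show that a PNE exists whenever every topic uses a serial rule, with no condition on the conversions (Theorem 1). Conversely, a class of regular rules that contains an $\varepsilon$-greedy rule guarantees a PNE only if all its members are serial (Theorem 2). Smooth rules that always make a recommendation fail even when used alone, unless they nearly ignore quality on crowded topics (Theorem 3).

We then show that both routes to equilibrium in [2] break under an arbitrarily small amount of exploration, even when their quality-conversion condition holds. The providers can be trapped forever, regardless of the order in which they move (Theorem 4), and the coordinator's problem becomes PPAD-complete (Theorem 5).

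**Related work** The closest existence results concern congestion games with priorities, introduced by Ackermann et al. [1] and extended by Bilò and Vinci [4] and Takazawa [18]. In these models a player is unaffected by players of lower priority, so they do not cover even $\varepsilon$-greedy recommendation. Theorem 1 allows any monotone dependence on the worse rivals. The existence theorems of Gale and Shapley [10] and Milchtaich [14] are special cases of it.

The Shapley mediator [3] and the backward rewarding mechanisms of Yao et al. [20] are particular serial rules. Those papers allow richer content spaces than ours, and prove existence through a potential function that does not accommodate author- and topic-specific conversions. We take the name from serial cost sharing [15], where a user's payment does not depend on the size of larger demands. For proportional allocation, games without a PNE were found by Xu et al. [19] and Siialov et al. [17]. Theorem 3 shows that, with arbitrary conversions, this failure does not depend on the proportional form.

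In cost sharing, the rules that guarantee a PNE are generalized weighted Shapley values, and they induce potential games [6, 11]. Theorem 4 shows that our class has no such explanation. Our converse has the form of the maximal-domain theorem of Gul and Stacchetti [12].

We borrow several tools. Combining a fixed point with the integrality of assignments goes back to Gale [9], and the rounding step uses standard ideas from systematic sampling [13] and random assignment [5]. The oscillator in Theorem 4 is a ring of Muller's C-elements [16], and the hardness proof starts from Pure-Circuit [7].

## 2 Model

We use the model of [2] with a general recommendation function. There are $P$ authors and $T$ topics, and topic $k$ has demand $\mathcal D(k)$. On topic $k$, author $j$ has quality $\mathcal Q_{j,k}\in(0,1]$ and conversion $\mathcal C_{j,k}\in[0,1]$. The qualities on each topic are distinct; we discuss ties in Section 6. A profile $\boldsymbol a$ assigns one topic $a_j$ to each author $j$.

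A *rule* $r$ specifies the *exposure* $r(x\mid S)$, the probability of recommending an author of quality $x$ whose rivals on the topic have the set of qualities $S$. The exposures on a topic sum to at most one. We write $S+y$ and $S-y$ for adding and removing an element. Each topic $k$ has a rule $r_k$, and if $a_j=k$ then
$$\mathcal U_j(\boldsymbol a)=\mathcal D(k)\,\mathcal C_{j,k}\; r_k\big(\mathcal Q_{j,k}\mid\{\mathcal Q_{i,k}: i\ne j,\ a_i=k\}\big).$$

**Competition Assumption** All rules in this paper satisfy the following assumption, a version of the negative externality axiom of [20].

**Assumption 1.** *An author does not gain when a rival arrives or improves: $r(x\mid S+y)\le r(x\mid S)$, and $r(x\mid S+y)$ is nonincreasing in $y$.*

The assumption of [2] is that $\mathcal Q_{i,k}\ge\mathcal Q_{j,k}$ implies $\mathcal C_{i,k}\ge\mathcal C_{j,k}$. We call it the *QC condition*, and impose it only where stated.

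**Serial Rules** Our central notion is the following.

**Definition 1.** *A rule is serial if $r(x\mid S+y)=r(x\mid S+y')$ whenever $y,y'>x$.*

A *rank-based* rule gives the $i$'th best of $n$ authors an exposure that depends only on $(i,n)$ and is nonincreasing in both. Such rules are serial. An important example is the *greedy rule* $\Gamma_{K,\varepsilon}$, which recommends a random top-$K$ author but explores uniformly with probability $\varepsilon$. Its exposures are
$$(1-\varepsilon)\frac{\mathbb 1_{i\le K}}{\min\{K,n\}}+\frac{\varepsilon}{n}.$$
The rule of [2] is $\Gamma_{1,0}$. The Shapley mediator,
$$r(x\mid S)=\int_0^x\frac{dt}{1+|\{y\in S:y\ge t\}|},$$
is serial but not rank-based. Mixtures of serial rules are serial.

A rule is *regular* if its exposures are positive and $r(x\mid S)$ is continuous in $x$ at every $x\notin S$. Adding uniform exploration makes any rule positive and does not affect whether it is serial.

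**Solution Concepts** A *better response* is a change of topic that strictly increases the deviating author's utility. A better-response dynamic (BRD) is a sequence of such changes, and a PNE is a profile that admits none. A class of rules is *stable* if every game whose topics use rules from the class has a PNE.

**Example** Consider proportional sampling, $r(x\mid S)=x/(x+\sum_{y\in S}y)$. Two authors of qualities $0.2$ and $0.3$ receive $2/5$ and $3/5$ when they share a topic. Alone against a newcomer of quality $0.8$, they would receive $1/5$ and $3/11$. With suitable alternatives elsewhere, one newcomer therefore drives out both. This cannot happen under a serial rule, because the worse incumbent loses nothing when the newcomer replaces the better one.

## 3 Equilibrium Existence

### 3.1 Serial Rules Are Stable

**Theorem 1.** *If every topic uses a serial rule, then the game has a PNE. This remains true if the utility of author $j$ on topic $k$ is an arbitrary nondecreasing function $\varphi_{j,k}$ of her exposure.*

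The second statement covers production costs and monetization thresholds. With $\Gamma_{1,0}$ the theorem yields the existence of stable marriages [10], and with the uniform rule it yields Milchtaich's theorem [14].

**Proof sketch of Theorem 1.** We describe the crowd on a topic by its prefix counts, namely the number of its $i$ best potential authors who are present, for each $i$. Suppose that we know each count up to one unit. Seriality then gives every author a *benchmark* for the topic: she earns at least the benchmark if she is there, and would earn at most the benchmark by joining if she is not. The unit of uncertainty is absorbed by her own contribution to the counts.

Brouwer's theorem gives a fractional profile in which every author uses only topics of highest benchmark. A flow argument rounds it to a pure profile while keeping all counts within the permitted unit, and this profile is an exact PNE. The full proof is in Section A. □

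### 3.2 Other Rules Are Not

**Theorem 2.** *Let $K\ge1$ and $\varepsilon\in(0,1)$, and let $r$ be a regular rule that is not serial. There is a game with no PNE that satisfies the QC condition, in which one topic uses $r$ and all others use $\Gamma_{K,\varepsilon}$.*

As in the example, every non-serial regular rule lets one arrival cause two departures. Under the greedy rule, two weak arrivals can drive out a strong author and so attract her runner-up. The proof, in Section B, connects these effects in a loop. Together, the two theorems give the characterization.

**Corollary 1.** *A class of regular rules that contains some $\Gamma_{K,\varepsilon}$ with $\varepsilon\in(0,1)$ is stable if and only if all its rules are serial.*

An RS might hope to avoid Theorem 2 by using one score-based rule on all topics. Call a rule *smooth* if, for each $n$, it extends to a continuous positive function on $[0,1]^n$, ties included. Let $m_n$ be the largest exposure this extension gives on a topic with $n$ authors.

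**Theorem 3.** *Let $r$ be a smooth rule whose exposures always sum to one. If every three-topic game that uses only $r$ has a PNE, then there is a constant $c$ such that $m_n\le 1/(n-c)$ for all $n>c$.*

On a crowded topic, such a rule gives the best author essentially the uniform share. Softmax with inverse temperature $b>0$ has $n-1/m_n=(n-1)(1-e^{-b})$, so it is unstable at every temperature.

## 4 Decentralized Approach

Ben-Porat et al. [2] asked whether randomization can restore convergence without the QC condition. Among rules that always make a recommendation, this requires ignoring quality.

**Proposition 1.** *Suppose the exposures of $r$ always sum to one. If every BRD converges in every game that uses only $r$, then $r$ is the uniform rule.*

An improvement cycle alone need not be harmful, since providers who move in random order may escape it. The next theorem rules out any escape, and it holds under the QC condition.

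**Theorem 4.** *Let $K\ge1$ and $\varepsilon\in(0,1)$. There is a nine-topic game that satisfies the QC condition and uses only $\Gamma_{K,\varepsilon}$, and a profile from which no BRD reaches a PNE.*

This game has a PNE by Theorem 1. In [2], coordination speeds up convergence; here, the providers cannot converge without it. Both proofs appear in Section C.

## 5 Centralized Approach - Equilibrium Computation

We now give the coordinator full knowledge of the game. The next theorem shows that the fixed-point step in Theorem 1 reflects the true complexity of its task.

**Theorem 5.** *For serial rules with rational exposures computable in polynomial time, finding a PNE is in PPAD. For every fixed $K\ge2$ and rational $\varepsilon\in(0,1)$, it is PPAD-hard in games that satisfy the QC condition and use only $\Gamma_{K,\varepsilon}$. Moreover, for some $\gamma=\gamma(K,\varepsilon)>0$, it is PPAD-hard to find a profile of such a game in which no author can increase her utility by a factor greater than $1+\gamma$.*

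**Proof sketch of Theorem 5.** Membership follows from a quantitative form of the existence proof. For hardness, we encode a value in $\{0,1,\bot\}$ by the choices of two authors, where $\bot$ means that they disagree. With two top positions available, a single topic can copy and negate such a value, or sort two bits. These operations simulate Pure-Circuit. The full proof is in Section D. □

## 6 Discussion

An RS that uses serial rules can mix them, and vary them across topics, without losing equilibrium and without knowing any conversion. Reaching the equilibrium is a separate matter, and the guarantees of [2] for reaching it do not survive exploration.

Our results have two limits of scope. First, Corollary 1 concerns classes that contain a greedy rule, and Theorem 3 concerns smooth rules. We do not classify every rule that is stable when used alone. Second, we assume distinct qualities, which for rank-based rules amounts to breaking ties in a fixed order. Random tie-breaking is safe for $\Gamma_{1,0}$ [1, 2], but not in general. Under $\Gamma_{1,\varepsilon}$, two tied authors would receive $1/2$ each, and at most $\varepsilon/2$ after a better author arrives, so they could serve as the first gate in the proof of Theorem 2.

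The complexity of the case $K=1$ remains open, as does the question of which serial rule gives the best equilibrium welfare.

## Broader Impact

This work is theoretical, and its negative results concern worst-case games. It suggests that choices made for statistical reasons, such as the method of exploration, can affect whether providers settle into stable niches. Platforms should weigh this effect, since providers bear the cost of repeatedly changing topics.

## A Proof of Theorem 1

### A.1 Notations for this Section

For a set of authors $S\not\ni j$, let $u_{j,k}(S)$ be the utility of $j$ on topic $k$ when her rivals are $S$. The game is finite, so after an affine rescaling these numbers lie in $[0,1]$.

Let $I_{k,i}$ be the set of the $i$ authors of highest quality on topic $k$, and let $\pi_{j,k}$ be the position of $j$ in this order. The *prefix counts* of $S$ are $n_{k,i}(S)=|S\cap I_{k,i}|$. For $g\in\mathbb Z^P$, define the *benchmark*
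$$v_{j,k}(g)=\max\{u_{j,k}(S): j\notin S,\ n_{k,i}(S)\ge g_i\text{ for all }i\ge\pi_{j,k}\},$$
where the maximum of the empty set is $0$.

A *fractional profile* $\sigma$ gives each author $j$ a probability vector $\sigma_j$ over topics. Its prefix sums are $s_{k,i}=\sum_{j\in I_{k,i}}\sigma_{j,k}$. Put $\delta=1/(3PT)$ and
$$V_{j,k}(\sigma)=\frac1\delta\int_0^\delta v_{j,k}\big(\lfloor s_{k,1}+\theta\rfloor,\dots,\lfloor s_{k,P}+\theta\rfloor\big)\,d\theta .$$
The set of $\theta\in[0,\delta]$ with $\lfloor s+\theta\rfloor\ne\lfloor s'+\theta\rfloor$ has measure at most $|s-s'|$. Hence $V_{j,k}$ is $(P^2/\delta)$-Lipschitz in the maximum norm.

Finally, let $F(\sigma)_j$ be the Euclidean projection of $\sigma_j+(V_{j,k}(\sigma))_k$ onto the probability simplex. Then $F$ is a Lipschitz map from the set of fractional profiles to itself.

### A.2 Useful Claims

The first lemma is the only place where seriality is used.

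**Lemma 1.** *If $j\notin S\cup S'$ and $n_{k,i}(S)\le n_{k,i}(S')$ for all $i\ge\pi_{j,k}$, then $u_{j,k}(S)\ge u_{j,k}(S')$.*

**Proof of Lemma 1.** Identify authors with their positions on topic $k$. Write $S=\{t_1<\dots<t_m\}$ and $S'=\{t'_1<\dots<t'_{m'}\}$, and let $e$ be the number of members of $S$ better than $j$. The hypothesis at $i=P$ gives $m\le m'$. At $i=j$, it shows that $t'_1,\dots,t'_e$ are better than $j$. At $i=t_\ell$ for $\ell>e$, it gives $t'_\ell\le t_\ell$.

Transform $\{t_1,\dots,t_e\}$ into $\{t'_1,\dots,t'_e\}$ by single exchanges. By seriality, the exposure of $j$ does not change. Next, replace $t_\ell$ by $t'_\ell$ for $\ell=e+1,\dots,m$ in this order, which keeps the rivals distinct. Finally, add the rest of $S'$. By Assumption 1, none of these steps increases her exposure. □

**Lemma 2.** *Suppose $g_i\le n_{k,i}(S)\le g_i+1$ for all $i$. Then $u_{j,k}(S-j)\ge v_{j,k}(g)$ for $j\in S$, and $u_{j,k}(S)\le v_{j,k}(g)$ for $j\notin S$.*

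**Proof of Lemma 2.** If $j\notin S$, then $S$ is among the sets in the definition of $v_{j,k}(g)$. If $j\in S$, then $n_{k,i}(S-j)=n_{k,i}(S)-1\le g_i$ for all $i\ge\pi_{j,k}$. Lemma 1 gives $u_{j,k}(S-j)\ge u_{j,k}(S')$ for every set $S'$ in that definition. If there is no such set, the claim holds because utilities are nonnegative. □

For a pure profile, let $S_k$ denote the set of authors on topic $k$.

**Lemma 3.** *For every fractional profile $\sigma$, there is a random pure profile with $\Pr[a_j=k]=\sigma_{j,k}$ in which $n_{k,i}(S_k)\in\{\lfloor s_{k,i}\rfloor,\lceil s_{k,i}\rceil\}$ always holds for all $k$ and $i$.*

**Proof of Lemma 3.** Build a flow network with a unit source for each author and a path $(k,1)\to\dots\to(k,P)\to\text{sink}$ for each topic. Add an arc from author $j$ to $(k,\pi_{j,k})$, and send $\sigma_{j,k}$ along it. The arc leaving $(k,i)$ then carries $s_{k,i}$.

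Bound the flow on each arc by the floor and ceiling of its current value. A flow polytope with integer bounds and supplies has integer vertices, so our flow is a convex combination of integer flows within these bounds. Each of them is a pure profile. □

**Lemma 4.** *Let $0\le\eta\le\delta$ and $\|F(\sigma)-\sigma\|_\infty\le\eta$. There is a pure profile such that*
$$\sigma_{j,a_j}>\eta\ \text{ for all }j,\qquad \lfloor s_{k,i}+\delta\rfloor\le n_{k,i}(S_k)\le\lfloor s_{k,i}\rfloor+1\ \text{ for all }k,i.\tag{1}$$
*In any such profile, no author can gain more than $2\eta$ by deviating.*

**Proof of Lemma 4.** Draw a profile as in Lemma 3. The first condition fails with probability at most $PT\eta\le1/3$. The upper bounds on the counts always hold. A lower bound fails only if $s_{k,i}\ge\lfloor s_{k,i}\rfloor+1-\delta$ and the count is rounded down. The count has expectation $s_{k,i}$, so this has probability at most $\delta$. The total failure probability is at most $2/3$, and hence a profile satisfying (1) exists.

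Fix such a profile. For every $\theta\in[0,\delta]$, the vector $g_i=\lfloor s_{k,i}+\theta\rfloor$ satisfies the hypothesis of Lemma 2 for $S_k$. Integrating over $\theta$ gives
$$\mathcal U_j(\boldsymbol a)\ge V_{j,a_j}(\sigma),\qquad \mathcal U_j(\boldsymbol a_{-j},k)\le V_{j,k}(\sigma)\quad\text{for }k\ne a_j.\tag{2}$$

The projection has the form $F(\sigma)_{j,k}=\max\{0,\sigma_{j,k}+V_{j,k}(\sigma)-\mu_j\}$ for some number $\mu_j$. Hence $V_{j,k}(\sigma)\le\mu_j+\eta$ for all $k$. Since $\sigma_{j,a_j}>\eta$, we have $F(\sigma)_{j,a_j}>0$, and so $V_{j,a_j}(\sigma)\ge\mu_j-\eta$. Together with (2), this proves the claim. □

### A.3 Proof of Theorem 1

By Brouwer's theorem, $F$ has a fixed point. Lemma 4 with $\eta=0$ turns it into a PNE. □

## B Proofs from Subsection 3.2

### B.1 Game Construction

Fix $K\ge1$ and $\varepsilon\in(0,1)$, and write $\Gamma=\Gamma_{K,\varepsilon}$ and $h=(1-\varepsilon)/K$. On a topic with $n\ge K$ authors, $\Gamma$ gives $h+\varepsilon/n$ to each of the top $K$ and $\varepsilon/n$ to each of the others. The following construction serves Theorems 2, 4 and 5.

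A *network* is a finite set of *gates*. Each gate has a rule with positive exposures and its own members, who have distinct qualities and are of three kinds.

- A *resident* is always present.
- A *switch* has a threshold $\tau>0$, different from every exposure she can receive at the gate. She wants to be present if and only if her exposure against the other present members exceeds $\tau$.
- A *guest* is controlled by a switch of some gate. She wants to be present if and only if that switch is absent. Each switch controls at most one guest.

A *state* specifies which switches and guests are present. In a *move*, one of them changes her status to the one she wants. A state is *at rest* if it has no move. A network is *ordered* if its switches and guests have a linear order that puts each switch before the guest she controls and agrees with decreasing quality at each gate.

**Lemma 5.** *For every ordered network there is a game satisfying the QC condition whose topics are the gates, with their rules, and one additional $\Gamma$-topic per switch. The states can be identified with certain profiles so that the better responses at these profiles are exactly the moves, and every PNE is a state at rest.*

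*If all gates come from a fixed finite list with rational data, the game is constructible in polynomial time. In that case there is a constant $\gamma>0$ such that, outside the states at rest, some author can increase her utility by a factor greater than $1+\gamma$.*

**Proof of Lemma 5.** Let demand be uniform; we omit it from the utilities. Each member of a gate is an author with conversion $1$ there.

For each switch, add a *relay* topic with $M\ge K$ new residents, each of conversion $1$. Its quality order is $K-1$ residents, the switch, her guest if she has one, and the remaining residents. At the relay, the switch has conversion $\tau/h$ and the guest has conversion $1/h$.

On every topic, all authors not yet mentioned have conversion $0$ and the lowest qualities. All exposures are positive, so a topic of conversion $0$ is strictly dominated. The profiles that avoid such choices correspond to states, where being absent means being at the relay.

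A switch earns between $\tau$ and $\tau(1+\varepsilon/(hM))$ at her relay. For large $M$, none of her possible exposures at the gate lies in this interval. She therefore strictly prefers the gate if her exposure there exceeds $\tau$, and strictly prefers the relay otherwise.

Now consider a guest. If her switch is not at the relay, the guest ranks $K$'th there and earns more than $1$, so she prefers the relay. If her switch is at the relay, she ranks $(K+1)$'th and earns less than $\varepsilon/(hM)$. For large $M$, this is below every exposure at her gate. Thus the better responses are exactly the moves.

To obtain the QC condition, extend the linear order to the residents, consistently with quality. This is possible because each resident has positive conversion on only one topic. Let $\Lambda$ exceed every conversion and every ratio of two positive conversions, and multiply all conversions of the $\ell$'th author by $\Lambda^{-\ell}$. Preferences are unchanged, all conversions lie in $[0,1]$, and on each topic they are ordered by quality.

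For a fixed list of gates, $M$ and $\Lambda$ are constants, so the construction takes polynomial time. The improvement factors of moves range over a fixed finite set of numbers greater than $1$. In a profile that is not a state, some author can improve from zero to a positive utility. This gives $\gamma$. □

We use three gates with rule $\Gamma$. We list their members in decreasing quality, and add further residents at the bottom so that the total number $N$ of residents exceeds both $K$ and $\varepsilon/h$. A switch with threshold $h$ then wants to be present exactly when she would rank in the top $K$. In each gate the two guests play symmetric roles, so we may choose their relative quality freely. We define one gate here and two in Section D.

**Majority gate** Its members are $K-1$ residents, switches $b$ and $c$, and two guests. The threshold of $b$ is $h+\varepsilon/(N+\frac52)$, and that of $c$ is $h$. Thus $b$ wants to be absent if and only if at least two of the three authors consisting of $c$ and the guests are present. Switch $c$ wants to be present if and only if $b$ is absent.

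### B.2 Proof of Theorem 2

Since $r$ is not serial, Assumption 1 gives a set $B$ and qualities $w_1<y<y'$ outside $B$ with $r(w_1\mid B+y)>r(w_1\mid B+y')$. By continuity, the same inequality holds for some $w_2\ne w_1$ near $w_1$, with $w_2<y$ and $w_2\notin B$.

The first gate uses $r$. It has residents of qualities $B$, switches $j_1,j_2$ of qualities $w_1,w_2$, and a guest $g$ of quality $y'$. Choose the threshold $\tau_i$ of $j_i$, avoiding her finitely many possible exposures, so that
$$r(w_i\mid B+y')<\tau_i<r(w_i\mid B+y).$$
If $g$ is present, the exposure of $j_i$ is at most $r(w_i\mid B+y')$. If $g$ is absent, it is at least $r(w_i\mid B+w_{3-i})\ge r(w_i\mid B+y)$. So both switches want to be present exactly when $g$ is absent.

The second gate is a majority gate. Its guests are controlled by $j_1$ and $j_2$, and its switch $c$ controls $g$. The network is ordered: list $b,c,g$, then $j_1,j_2$ by quality, and then the other two guests.

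Suppose a state is at rest. If $g$ is present, then $j_1,j_2$ are absent and their guests are present. Hence $b$ is absent, $c$ is present, and $g$ is absent, a contradiction. If $g$ is absent, then $j_1,j_2$ are present and their guests are absent. Hence $b$ is present, $c$ is absent, and $g$ is present, again a contradiction. Lemma 5 completes the proof. □

### B.3 Proof of Theorem 3

Assume that $n-1/m_n$ is unbounded above. We construct a three-topic game with no PNE. We work with the continuous extension of $r$ to multisets, which still satisfies Assumption 1 and has exposures summing to one. Define the harm that $q$ causes $p$ in the presence of $A$ by
$$d_A(p,q)=\ln\frac{r(p\mid A)}{r(p\mid A+q)}\ge0.$$

*Part 1: For every $\eta>0$ there are $A,p,q$ with $d_A(p,q)<\eta$ and $d_A(p,q)<d_A(q,p)$.*

Suppose this fails for some $\eta$. Applying the failure to both orders of a pair shows that $d_A(p,q)<\eta$ implies $d_A(p,q)=d_A(q,p)$.

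For $n\ge2$, choose $x$ and $S$ with $|S|=n-1$ and $r(x\mid S)=m_n$. If $d_{S-y}(x,y)\ge\eta$ for some $y\in S$, then $m_{n-1}\ge e^\eta m_n$. Otherwise, every $y\in S$ satisfies
$$r(x\mid S)\,r(y\mid S-y)=r(y\mid S-y+x)\,r(x\mid S-y).$$
Summing over $y\in S$ gives $m_n\le(1-m_n)m_{n-1}$. In either case,
$$\frac1{m_n}\ge\min\Big\{\frac{e^\eta}{m_{n-1}},\ \frac1{m_{n-1}}+1\Big\}.$$
Hence $1/m_n$ tends to infinity, and it eventually grows by at least one at each step. This contradicts our assumption.

*Part 2: There are $A,B,p,q,x,y,z$ such that*
$$r(y\mid B+z)>r(y\mid B+x),\qquad \ln\frac{r(z\mid B+x)}{r(z\mid B+y)}>d_A(p,q),\qquad \ln\frac{r(x\mid B+z)}{r(x\mid B+y)}<d_A(q,p).\tag{3}$$

Choose $n$ with $m_n>1/n$, and let $y$ be a quality that attains $m_n$. Write $t^{(\ell)}$ for $\ell$ copies of $t$, and put $\rho(t)=r(y\mid t^{(n-1)})$ for $t\in[0,y]$. Then $\rho$ is continuous and nonincreasing, and $\rho(0)>1/n=\rho(y)$. Define
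$$H(t)=\ln\frac{r(t\mid t^{(n-1)})}{r(t\mid t^{(n-2)}+y)}=\ln\frac{n-1}{n(1-\rho(t))},$$
so that $H(0)>0=H(y)$.

Take $A,p,q$ from Part 1 with $\eta=H(0)$. Choose $\lambda$ with $d_A(p,q)<\lambda<\min\{d_A(q,p),H(0)\}$, and let $z<y$ be the largest point with $H(z)=\lambda$.

For every $x\in(z,y)$ we have $\rho(z)>\rho(x)$. Changing the rivals of $y$ from $z$ to $x$ one at a time, we find a multiset $B$ of $n-2$ elements of $\{z,x\}$ that satisfies the first inequality in (3). As $x\downarrow z$, both logarithms in (3) tend to $\lambda$, uniformly over such $B$. Thus (3) holds for $x$ close to $z$. Its inequalities are strict, so we may perturb all qualities to be distinct and positive.

*Part 3: The game.* Demand is uniform. Topics 1 and 2 have residents of qualities $B$ and $A$, respectively, each with positive conversion only on her own topic. Three more authors $X,Y,Z$ have qualities $x,y,z$ on topic 1. On topic 2, $X$ has quality $q$ and $Z$ has quality $p$.

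Author $Y$ has conversion $1$ on topic 1 and $c_Y$ on topic 3. Authors $X,Z$ have conversions $c_X,c_Z$ on topic 1 and conversion $1$ on topic 2. All other conversions are zero. By (3), we can choose
$$r(y\mid B+x)<c_Y<r(y\mid B+z),$$
$$\frac{r(p\mid A)}{r(z\mid B+x)}<c_Z<\frac{r(p\mid A+q)}{r(z\mid B+y)},\qquad \frac{r(q\mid A+p)}{r(x\mid B+y)}<c_X<\frac{r(q\mid A)}{r(x\mid B+z)}.$$
A common rescaling puts the conversions in $[0,1]$.

In a PNE, nobody selects a topic of conversion zero. By the choice of $c_Y$ and Assumption 1, $Y$ selects topic 1 exactly when $X$ does not. If $X$ is on topic 1, the lower bound on $c_Z$ puts $Z$ on topic 1, and the upper bound on $c_X$ makes $X$ deviate. If $X$ is on topic 2, the upper bound on $c_Z$ puts $Z$ on topic 2, and the lower bound on $c_X$ makes $X$ deviate. Hence there is no PNE. □

## C Proofs from Section 4

**Proof of Proposition 1.** Suppose $r$ is not uniform, and let $n\ge2$ be the smallest number of authors for which it is not. There are $B,x,y$ with $|B|=n-2$ and $r(x\mid B+y)>r(y\mid B+x)$, while $r(x\mid B)=r(y\mid B)=1/(n-1)$.

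Take three topics of equal demand, indexed modulo 3. Place on each of them authors of qualities $B$, who will not move. A further author $i$ has quality $y$ and conversion $1$ on topic $i$, and quality $x$ and conversion $c$ on topic $i+1$, where
$$r(y\mid B+x)/r(x\mid B+y)<c<1.$$
She strictly prefers topic $i+1$ to topic $i$ if author $i-1$ is on topic $i$, and strictly prefers topic $i$ otherwise. Let her bit be $1$ when she is on topic $i+1$ and $0$ when she is on topic $i$. Each author wants to copy her predecessor's bit, so
$$100\to110\to010\to011\to001\to101\to100$$
is an improvement cycle. □

**Proof of Theorem 4.** Take three majority gates, indexed modulo 3. Switch $b_i$ controls a guest of gate $i+1$, and switch $c_i$ controls a guest of gate $i-1$. The network is ordered: list all the $b_i$, then all the $c_i$, and then the guests. Lemma 5 gives a game with nine topics.

Describe a state by four bits $(B_i,C_i,C_i',B_i')$ for each $i$. They indicate, respectively, that $b_i$ is absent, that $c_i$ is present, that the guest controlled by $c_i$ is absent, and that the guest controlled by $b_i$ is present. A move changes one bit according to
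$$C_i\leftarrow B_i,\qquad C_i'\leftarrow C_i,\qquad B_i'\leftarrow B_i,\qquad B_i\leftarrow\operatorname{maj}(C_i,\ B'_{i-1},\ 1-C'_{i+1}).$$
These rules are invariant under the map $\psi$ that complements all bits and renames index $i$ as $i+1$.

Let $\Omega$ be the set of states whose tuples for $i=1,2,3$ have the form
$$(1,1,1,1),\qquad(1,C_2,C_2',*)\text{ with }C_2'\le C_2,\qquad(0,0,0,*).$$
In $\Omega$, the majority for $B_2$ is $1$ and the majority for $B_3$ is $0$. Hence there are only two kinds of moves.

1. One of $C_2,C_2',B_2'$ rises, or $B_3'$ falls. Since $C_2'$ rises only when $C_2=1$, the state remains in $\Omega$.
2. The bit $B_1$ falls, which is possible exactly when $C_2'=1$ and $B_3'=0$. The new tuples are $(0,1,1,1)$, $(1,1,1,*)$ and $(0,0,0,0)$, and $\psi$ maps this state into $\Omega$.

Every state in $\Omega$ has a move. It has one of the first kind if $C_2'=0$ or $B_3'=1$, and one of the second kind otherwise. By symmetry, $\bigcup_{t\in\mathbb Z}\psi^t(\Omega)$ is closed under moves and contains no state at rest. Any state in $\Omega$ is therefore the required profile. □

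## D Proof of Theorem 5

### D.1 Membership

We use the following result [8, Proposition 2.2]. Consider a family of maps from explicitly given rational polytopes to themselves. Suppose the maps are computable in polynomial time on rational points and have Lipschitz constants of polynomial bit length. Then, given a rational $\eta>0$ in binary, finding a rational $\sigma$ with $\|F(\sigma)-\sigma\|_\infty\le\eta$ is in PPAD.

The map $F$ of Section A has such a Lipschitz constant. To compute it, observe that the integrand of $V_{j,k}$ is a step function with at most $P$ breakpoints. Each vector $g_i=\lfloor s_{k,i}+\theta\rfloor$ has increments in $\{0,1\}$, starting from $g_0=0$, so it is the vector of prefix counts of a set $G$. By Lemma 1:

- If $j\notin G$, then $v_{j,k}(g)=u_{j,k}(G)$.
- If $j\in G$ and some better author $j'$ is not in $G$, then $v_{j,k}(g)=u_{j,k}(G-j+j')$.
- Otherwise, no set avoiding $j$ meets the constraint at $i=\pi_{j,k}$, and $v_{j,k}(g)=0$.

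Projection onto a simplex also takes polynomial time, so $F$ is computable in polynomial time.

All utilities have denominators at most $2^L$ for a polynomially bounded $L$, so distinct utilities differ by at least $2^{-2L}$. Take $\eta=\min\{\delta,2^{-2L-2}\}$. Given an $\eta$-approximate fixed point, finding a profile that satisfies (1) is an integer flow problem in the network of Lemma 3. By Lemma 4, it is feasible and every solution is a PNE.

### D.2 Hardness

An instance of Pure-Circuit consists of nodes and constraints, where every node is the output of exactly one constraint. A solution gives each node a value in $\{0,1,\bot\}$, where $0$ and $1$ are called *pure*, subject to the following.

- NOT: if the input is pure, the output is its negation.
- NOR: if both inputs are $0$, the output is $1$. If either input is $1$, the output is $0$.
- PURIFY: at least one of the two outputs is pure. If the input is pure, both outputs equal it.

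Finding a solution is PPAD-complete, even if every node is the input of exactly one constraint [7, Corollary 2.3].

Let $K\ge2$. The *signal* of a switch is $1$ if she is absent and $0$ if she is present. We *feed* a switch into a gate by letting her control one of its guests. At rest, that guest is present exactly when the signal is $1$. We use two more gates, with the conventions of Subsection B.1.

**Comparator** Its members are $K-2$ residents, two guests, and switches $c_1,c_2$ with threshold $h$. At rest, $c_1$ is absent exactly when both guests are present, and $c_2$ is absent exactly when at least one guest is present. The signals of $c_1$ and $c_2$ are thus the minimum and maximum of the two input signals.

**Splitter** Its members are $K-2$ residents, switches $b_1,b_2,c_1,c_2$, and two guests. The switches $c_i$ have threshold $h$. The switches $b_i$ have threshold $h+\varepsilon/(N+\frac72)$, so $b_i$ wants to be present exactly when at most two other non-residents are present.

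At rest, $c_1$ and $c_2$ fill the top-$K$ positions left by $b_1$ and $b_2$, so exactly two of the four switches are present. If neither guest is present, each $b_i$ sees at most two other non-residents. Then both $b_i$ are present and both $c_i$ are absent. If both guests are present, each $b_i$ sees at least three. Then both $b_i$ are absent and both $c_i$ are present. Consequently, if both inputs equal $t$, then $b_1,b_2$ have signal $t$ and $c_1,c_2$ have signal $1-t$.

**The reduction** We represent each node by a pair of switches. Its value is their common signal if they agree, and $\bot$ otherwise.

- For NOT, feed the input pair into a splitter and output $(c_1,c_2)$.
- For NOR, feed the first switches of the two input pairs into one comparator, and the second switches into another. Feed the two maxima into a splitter and output $(c_1,c_2)$. Both maxima are $0$ if both input nodes are $0$, and both are $1$ if either input node is $1$.
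- For PURIFY, feed the input pair into a splitter, and feed its $(c_1,c_2)$ into a second splitter. Take $b_1,b_2$ of the first splitter and $c_1,c_2$ of the second, and sort these four signals with the standard five-comparator sorting network. Output the lower two and the upper two as the two pairs. If the input is pure, all four signals equal it. In any case, a sorted binary sequence changes value at most once, so at least one pair is pure.

Every switch is fed into at most one gate, and every state at rest yields a solution of the instance.

It remains to check that the network is ordered. Every directed cycle of gates passes through a splitter, so the comparators have a topological order. List all splitter switches first, respecting quality within each splitter. Then go through the comparators in topological order, listing the two guests of each and then its two switches. List the splitter guests last. This order agrees with quality at every gate and puts every switch before her guest.

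Only two kinds of gates are used. By Lemma 5, we can construct in polynomial time a game that satisfies the QC condition and uses only $\Gamma_{K,\varepsilon}$. In this game, every profile in which no author can improve by a factor greater than $1+\gamma$ is a state at rest, and hence solves the Pure-Circuit instance. □
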